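# Nearest Neighbors of Long Windows Are Posterior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor forecasters compare windows of hundreds of observations, while their theory fixes the dimension and relies on shrinking neighborhoods. We determine what these methods compute when the window length $d$ grows. For nonlinear, partially observed processes with bounded positive transition densities and exponentially fading memory, the continuations of the nearest windows are asymptotically independent draws from a Bayesian predictive distribution. It is the distribution obtained by pretending that the query was observed in Gaussian noise, at a level fixed by a rate–distortion equation. This gives the exact limiting risk of the $k$-nearest-neighbor rule on $n$ overlapping windows, for every limit of $\log(n/k)/d$ in $[0,\infty]$. The Cover–Hart formula is the endpoint at infinity. We also obtain a necessary and sufficient condition for consistency, a square-root law for the predictive gain of long windows, and the exact risk of Gaussian kernel weighting.

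## 1 Introduction

A nearest-neighbor (NN) forecaster searches the past for windows that resemble the present one and reports what happened next. The classical analysis of such rules rests on one geometric fact: the distance from the query to its $k$th nearest neighbor tends to zero. The neighbors then behave like repeated observations at the query. This gives the limiting risk for fixed $k$ [7, 8] and consistency when $k\to\infty$ and $k/n\to0$ [23].

Gao, Hou and Lin [12] showed that this geometry survives dependence. Under geometric strong mixing and for $k\gtrsim\log n$, the radius has order $(k/n)^{1/s}$, where $s$ is the local dimension of the marginal law. They also found that NN rules make informative forecasts on time-series benchmarks, using windows of length $d=512$.

There is a gap between these two findings. If the series contains any full-dimensional noise, then $s=d$. With $d=512$ and a million windows, $(k/n)^{1/d}$ exceeds $0.97$. The neighborhoods do not shrink, and a fixed-dimension theory does not describe them. We therefore ask:

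> *What does a nearest-neighbor rule compute when its neighbors are not near?*

We show that it computes a nonlinear filter. Given a query $x$, imagine that $x$ had been produced by adding independent $N(0,1/(2\theta))$ noise to each coordinate of a window. Choose $\theta$ so that the resulting posterior has Kullback–Leibler divergence $\log(n/k)$ from the prior. The $k$-NN forecast then approximates the posterior mean of the response. Thus a finite database acts as additional observation noise of a computable level.

**Our contributions.**

1. We prove that conditioning on a Euclidean ball gives the *same predictive law as Gaussian filtering*, up to $O(\sqrt{\log d/d})$ in total variation. The bound is uniform over centers and radii.
2. For a database of overlapping windows, we prove a *non-asymptotic approximation* of the $k$-NN forecast by the filter. For fixed $k$, the neighbors' continuations are *asymptotically independent posterior samples*.
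3. We obtain the *exact limiting risk*. The rule is consistent exactly when $k\to\infty$ and $d=o(\log(n/k))$. Beyond this range, the limiting gain over the constant forecast decays only as the square root of $\log(n/k)/d$, provided the response is correlated with the past.
4. We obtain the *exact risk of Gaussian kernel weighting* on both sides of its phase transition.

The asymptotic results assume that $n$ exceeds a fixed power of $d$. This allows windows far longer than $\log n$.

### 1.1 Related work

**Applications of nearest neighbors to sequences.** Forecasting by analogues goes back to Lorenz [19], and retrieval with exponential distance weights is used in language modeling [15]. Analyses of analogue forecasting [22, 25] work with analogues that approach the query. Consistent prediction of ergodic sequences has been obtained by aggregating rules of different fixed window lengths [1]. The intrinsic-dimension bounds of [12, 17] also describe shrinking neighborhoods.

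**Theory of nearest-neighbor methods in high dimension.** The closest statistical work is that of Zavatone-Veth and Pehlevan [24], building on [20]; see also [2]. They use random energy model calculations to study kernel smoothing of a single-index function, with exponentially many independent uniform points on a sphere. They identify a condensation transition and conjecture a formula for the mean squared error. Our model is different, so we do not settle that conjecture. Theorem 6 proves the corresponding transition and an exact risk formula for dependent data without rotational symmetry.

The exponential order of ball probabilities is known from lossy source coding [5, 10]. The first-order radius limit in Theorem 4 is essentially a consequence of that theory, and we do not claim it as new. The empirical type of a matching codeword is also known for memoryless codebooks [16]. Replacing conditioning by exponential tilting is the classical Gibbs conditioning principle [9, 11]. Forecasting needs the law at the edge of the window, which empirical types do not determine. We obtain this law uniformly in the query and the tilt, and jointly for several neighbors in a dependent database. To our knowledge, the resulting risk formula is new even for independent training pairs.

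## 2 Setup

**Processes with fading memory.** Let $V_t=(H_t,Z_t)$, $t\in\mathbb Z$, be a stationary process. The observation $Z_t$ lies in $[0,1]$. The auxiliary variable $H_t$, which may be hidden, lies in a standard Borel probability space $(\mathsf H,\nu)$. Put $\lambda=\nu\otimes\mathrm{Leb}$. For two pasts $\omega,\omega'$, let $|\omega\wedge\omega'|$ be the number of most recent coordinates on which they agree.

**Assumption 1 (Noise and fading memory).** Given $V_{\le0}=\omega$, the variable $V_1$ has a jointly measurable density $g(\cdot\mid\omega)$ with respect to $\lambda$. For some $A>0$ and $q\in(0,1)$, and all $v,\omega,\omega'$,
$$
|\log g(v\mid\omega)|\le A,\qquad |\log g(v\mid\omega)-\log g(v\mid\omega')|\le Aq^{|\omega\wedge\omega'|}.
$$

This assumption is in force throughout. It requires no smoothness and no finite Markov order. Section 4 gives examples. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $(A,q)$.

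**Windows and nearest neighbors.** For $d\ge2$ and $1\le h\le d$, define the window, its continuation and its response by
$$
X_t=(Z_{t-d+1},\dots,Z_t),\qquad W_t=(V_{t+1},\dots,V_{t+h}),\qquad Y_t=\varphi(W_t)\in[0,1],
$$
where $\varphi$ is measurable. The main example is $Y_t=Z_{t+h}$.

The database consists of $(X_t,Y_t)$ for $t\in\mathcal T=\{b,2b,\dots,nb\}$. The stride $b\ge1$ is arbitrary, and $b=1$ gives sliding windows. For a query $x=(x_{-d+1},\dots,x_0)\in[0,1]^d$, write $S_t=\|X_t-x\|^2$. Let $R_{n,k}(x)$ be the distance to the $k$th nearest window, and let $\hat m_{n,k}(x)$ be the average response of the $k$ nearest windows. Ties are broken by time.

**The filter and its noise level.** For $\theta\ge0$, define
$$
\Lambda_x(\theta)=\log \mathrm E e^{-\theta S_0},\qquad \frac{dQ_{\theta,x}}{d\mathrm P}=e^{-\theta S_0-\Lambda_x(\theta)}.
$$
For $\theta>0$, Bayes' formula identifies $Q_{\theta,x}$ with the law of the process given $X_0+\xi=x$, where $\xi$ is independent $N(0,\mathrm{Id}/(2\theta))$ noise. Let $\Pi_{\theta,x}$ be the law of $W_0$ under $Q_{\theta,x}$. Put
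$$
m_x(\theta)=\int\varphi\,d\Pi_{\theta,x},\qquad D_x(\theta)=-\Lambda_x'(\theta),\qquad I_x(\theta)=\mathrm{KL}(Q_{\theta,x}\|\mathrm P)=\theta\Lambda_x'(\theta)-\Lambda_x(\theta).
$$
By Lemma 3, $I_x$ is an increasing bijection of $[0,\infty)$. Its inverse $\theta_x(L)$ satisfies, uniformly in $x$ and $d$,
$$
\theta_x(L)\asymp\sqrt{L/d}\quad(L\le d),\qquad \theta_x(L)\asymp e^{2L/d}\quad(L\ge d).\tag{1}
$$
When $L=\log(n/k)\ge d$, the standard deviation of the noise therefore has the classical order $(k/n)^{1/d}$.

**Regular queries.** Neighbors can arrive in clusters if the query resembles one of its own shifts. For $1\le j\le2d$, let
$$
J_j(x)=\{-d<i\le0:\ i-j\le-d\ \text{ or }\ |x_i-x_{i-j}|\ge1/4\}.
$$
Call $x$ *regular* if $|J_j(x)|\ge e^{-A}d/4$ for all these $j$. By Lemma 5, $X_0$ is regular with probability at least $1-Ce^{-cd}$.

## 3 Main results

Write $\varepsilon_d=\sqrt{\log d/d}$. All proofs are in Appendix A.

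### 3.1 Neighborhoods are posteriors

**Theorem 1 (Ball conditioning).** Let $x\in[0,1]^d$, $r>0$ and $p=\mathrm P(\|X_0-x\|\le r)$. With $\theta=\theta_x(\log(1/p))$,
$$
\big\|\mathrm P\big(W_0\in\cdot\ \big|\ \|X_0-x\|\le r\big)-\Pi_{\theta,x}\big\|_{\rm TV}\le C\varepsilon_d .
$$

The same constant serves for balls of mass close to one and for balls of superexponentially small mass. It does not depend on $h$.

### 3.2 From neighborhoods to nearest neighbors

**Theorem 2 (Non-asymptotic approximation).** There is an integer $K=K(A,q)$ with the following properties. Let $1\le k\le n$ and $\theta=\theta_x(\log(n/k))$.

(i) If $x$ is regular and $n\ge d^K$, then
$$
\mathrm E\,|\hat m_{n,k}(x)-m_x(\theta)|^2\le C\Big(\frac1k+\frac{\log d}{d}\Big).
$$
For arbitrary $x$ and $n$, the bound holds with $d/k$ in place of $1/k$.

(ii) For every $x$, if $n\ge d^2$ and $k\le n/2$, then
$$
\mathrm P\big(|R_{n,k}(x)^2-D_x(\theta)|>Cd\varepsilon_d\big)\le C/d.
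$$

The variance term in (i) is $1/k$, as for independent data, although adjacent windows may share all but one observation. The next theorem identifies the joint law of the neighbors' continuations. Let $F$ be the distribution function of $S_0$, and put $U_t=F(S_t)$.

**Theorem 3 (Posterior sampling).** Let $d\to\infty$ and $n\ge d^K$, and put $\theta=\theta_x(\log n)$. Fix $a>0$. Uniformly over regular $x$, the marked point process
$$
\{(nU_t,W_t):t\in\mathcal T,\ nU_t\le a\}
$$
is within $o(1)$ in total variation of a unit-rate Poisson process on $[0,a]$ with independent marks of law $\Pi_{\theta,x}$. In particular, for fixed $k$, the joint law of the continuations of the $k$ nearest windows is within $o(1)$ of $\Pi_{\theta,x}^{\otimes k}$.

### 3.3 Exact asymptotic risk

From now on, $h$ and $\varphi$ are fixed. Let $v_x(\theta)$ be the variance of $\varphi$ under $\Pi_{\theta,x}$. Let $\eta=\mathrm E[Y_0\mid Z_{\le0}]$ be the Bayes forecast, with risk $\mathcal R^*=\mathrm E(Y_0-\eta)^2$.

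**Proposition 1 (Infinite-window limits).** Take $x=X_0$ and let $d\to\infty$. Almost surely, the following hold.

(i) The functions $m_x$ and $v_x$ converge uniformly to limits $\bar m$ and $\bar v$, which are determined by $Z_{\le0}$. These extend continuously to $[0,\infty]$, with $\bar m(\infty)=\eta$ and $\bar v(\infty)=\mathrm{Var}(Y_0\mid Z_{\le0})$.

(ii) The function $\Lambda_x/d$ converges in $C^2$ on compact sets to a deterministic function $\bar\Lambda$. The function $\bar I(\theta)=\theta\bar\Lambda'(\theta)-\bar\Lambda(\theta)$ is an increasing bijection of $[0,\infty)$.

Define $\theta(\rho)=\bar I^{-1}(\rho)$ and $\bar D=-\bar\Lambda'$, with $\theta(\infty)=\infty$ and $\bar D(\infty)=0$. Put
$$
\mathcal R(\theta)=\mathrm E\big(Y_0-\bar m(\theta)\big)^2,\qquad \mathcal V(\theta)=\mathrm E\,\bar v(\theta).
$$
Let $(X^*,Y^*)$ be the window and response at time $0$ of an independent copy of the process. By Lemma 1(c), the limits below are the same for a test window from the training trajectory that starts at least $d$ steps after the training data end.

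**Theorem 4 (Exact radius and risk).** Suppose that
$$
d\to\infty,\qquad n\ge d^K,\qquad \frac{\log(n/k)}d\to\rho\in[0,\infty],\qquad k\to k_\infty\in\mathbb N\cup\{\infty\}.
$$
Then
$$
\mathrm E\big(Y^*-\hat m_{n,k}(X^*)\big)^2\longrightarrow \mathcal R(\theta(\rho))+\frac{\mathcal V(\theta(\rho))}{k_\infty}.
$$
If $k\le n/2$, then also $R_{n,k}(X^*)^2/d\to\bar D(\theta(\rho))$ in probability.

At $\rho=\infty$ the limiting risk is the classical $(1+1/k_\infty)\mathcal R^*$. At $\rho=0$ it is $(1+1/k_\infty)\mathrm{Var}(Y_0)$. For binary responses, the 1-NN error probability tends to
$$
\mathrm E\big[\eta(1-\bar m)+(1-\eta)\bar m\big],\qquad \bar m=\bar m(\theta(\rho)).
$$
This extends the Cover–Hart limit $2\mathrm E[\eta(1-\eta)]$ to every $\rho$.

### 3.4 The consistency threshold and the square-root law

**Theorem 5.** (i) Suppose that $\eta$ is not almost surely constant. Then $\mathcal R(\theta)>\mathcal R^*$ for every finite $\theta$. If $d\to\infty$ and $n\ge d^K$, the $k$-NN risk tends to $\mathcal R^*$ if and only if
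$$
k\to\infty\quad\text{and}\quad d=o(\log(n/k)).
$$

(ii) Let $\tilde Z_t=Z_t-\mathrm EZ_t$ and
$$
\Sigma=\sum_{j\in\mathbb Z}\big[\mathrm{Cov}(\tilde Z_0^2,\tilde Z_j^2)+4\,\mathrm{Cov}(Z_0,Z_j)^2\big].
$$
Then $\Sigma>0$, and as $\rho\to0$,
$$
\mathcal R(\theta(\rho))=\mathrm{Var}(Y_0)-4\sqrt{\frac{2\rho}{\Sigma}}\ \sum_{i\le0}\mathrm{Cov}(Y_0,Z_i)^2+O(\rho).
$$

Consistency is lost once $d$ is of order $\log n$, but predictive value disappears slowly. In the limit formula for small $\rho$, quadrupling the window length only halves the leading gain. That gain comes from linear correlations between the response and the past, even when the process is nonlinear.

### 3.5 Exponential distance weights

For $\beta>0$, consider the kernel forecast
$$
\tilde m_{n,\beta}(x)=\frac{\sum_{t\in\mathcal T}Y_te^{-\beta S_t}}{\sum_{t\in\mathcal T}e^{-\beta S_t}}.
$$

**Theorem 6 (Exact risk of kernel weighting).** Let $d\to\infty$ and $(\log n)/d\to\rho\in(0,\infty)$, and put $\theta_c=\theta(\rho)$. For fixed $\beta$,
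$$
\mathrm E\big(Y^*-\tilde m_{n,\beta}(X^*)\big)^2\longrightarrow
\begin{cases}\mathcal R(\beta),&\beta<\theta_c,\\[2pt] \mathcal R(\theta_c)+(1-\theta_c/\beta)\,\mathcal V(\theta_c),&\beta>\theta_c.\end{cases}
$$

Beyond $\theta_c$, narrowing the kernel leaves the bias unchanged and increases the variance.

## 4 Examples

### 4.1 Models covered

Assumption 1 holds for finite-order nonlinear autoregressions and for hidden Markov models whose transition and emission densities are bounded above and away from zero.

It also covers models of infinite order. Let $M_t=\Phi(M_{t-1},H_t)$, where the $H_t$ are i.i.d. with law $\nu$ and the maps $\Phi(\cdot,y)$ are uniform contractions of a bounded complete metric space. Draw $Z_t$ from a density $e(\cdot\mid M_t)$ whose logarithm is bounded and uniformly Lipschitz in the state. Then $g((y,z)\mid\omega)=e(z\mid\Phi(M_0(\omega),y))$ satisfies Assumption 1.

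The assumption is preserved by time reversal (Appendix A.8). Reversing the model $\Phi(m,y)=(m+y)/2$, with fair bits $y$, gives the chaotic doubling map observed in noise.

Finally, let the $Z_t$ be i.i.d. uniform and let $Y_t=H_{t+1}$ be binary. Suppose its success probability is a function of finitely many recent observations and is bounded away from $0$ and $1$. For large $d$ and stride $b\ge d$, the training pairs are i.i.d. In this case $\bar m(\theta)$ is the regression function smoothed in each coordinate by a truncated Gaussian kernel.

### 4.2 Seasonal series

Suppose that we observe $Z_t+\varsigma_t$, where $\varsigma$ is deterministic with minimal period $b_0\ge2$. We use $n$ sliding windows to forecast the observation $h$ steps ahead. The rule knows neither $\varsigma$ nor the phase of the query.

**Proposition 2.** There is $\rho_0=\rho_0(A,q,\varsigma)>0$ with the following property. If $d\to\infty$, $b_0d^K\le n\le e^{\rho_0d}$ and $k=o(n)$, then with probability tending to one all $k$ neighbors have the phase of the query. Theorem 4 then applies with $Y_t=Z_{t+h}$, and $\mathcal R(\theta)-\mathcal R^*\le Ce^{-ch}$ for all $\theta$.

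For $k\to\infty$, long-window NN forecasts in this model are thus nearly optimal at long horizons. They are strictly suboptimal at each horizon where the residual is predictable. This agrees qualitatively with [12], where the NN rules were close to a pretrained model at long horizons and well behind it at short ones.

## 5 Discussions and limitations

**Radius slopes versus intrinsic dimension.** Under Assumption 1, the local dimension of a window is exactly $d$. Since $\frac{d}{d\rho}\bar D(\theta(\rho))=-1/\theta(\rho)$, the limiting curve of log radius against $\log(k/n)$ has slope $1/s_{\rm eff}$, where $s_{\rm eff}=2d\,\theta\bar D(\theta)$. For small $\rho$, this has order $d\sqrt\rho$. A fitted exponent well below $d$ therefore need not indicate low-dimensional support.

**On the dependence assumption.** Assumption 1 is stronger than the geometric strong mixing used in [12]. Some strengthening is to be expected, because neighbors are selected by exponentially rare events. The large deviation principle can fail even under exponential $\phi$-mixing [4]. Our results do not cover unbounded Gaussian models or noiseless dynamics.

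**Representations and finite samples.** We treat Euclidean distance on raw scalar windows. Principal components and learned encoders require further arguments. We have not optimized $C$ or $K$, and we make no numerical claim about particular benchmarks.

## A Proofs

| Symbol | Meaning |
|---|---|
| $S,Y,W,U$ | $S_0,Y_0,W_0,U_0$ |
| $\Lambda,m,D,I$ | The functions of Section 2, with the fixed query $x$ suppressed |
| $u$, $\mathrm E_\theta$ | $1+\theta$, and expectation under $Q_\theta=Q_{\theta,x}$ |
| $\kappa_{\theta,y}$ | The law on $[0,1]$ with density proportional to $e^{-\theta(z-y)^2}$; $\kappa_{\infty,y}=\delta_y$ |
| $\pi$, $\omega v$ | The law of $V_{\le0}$, and the past $\omega$ with $v$ appended |

Tilting replaces Lebesgue measure at site $i$ by $\kappa_{\theta,x_i}$ and leaves $g$ unchanged. We therefore prove estimates that do not depend on the reference measures. They yield a local limit theorem uniform in $x$ and $\theta$, which gives Theorem 1. A Hellinger estimate then shows that overlapping windows are rarely both neighbors. Theorems 1 and 2 are trivial for bounded $d$, so we take $d$ large when needed.

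The first lemma combines the coupling of chains with complete connections [3] with a complex perturbation argument of the kind used for sequential transfer operators [13].

Put $A_1=A/(1-q)$ and $A_2=4A_1/(1-q)$. Equip the space of pasts with the metric
$$
\mathfrak d(\omega,\omega')=1-\exp(-A_2q^{|\omega\wedge\omega'|})\asymp q^{|\omega\wedge\omega'|}.
$$
For measurable $f$, write $\|f\|_L=\sup|f|+\mathrm{Lip}f$. For finite complex measures $\mu=(\mu_1,\dots,\mu_N)$ on $\mathsf H\times[0,1]$, define
$$
\mathcal Z_\mu(f)=\int f(\omega v_1\cdots v_N)\,\pi(d\omega)\prod_{j=1}^Ng(v_j\mid\omega v_1\cdots v_{j-1})\,\mu_j(dv_j),\qquad \langle f\rangle_\mu=\frac{\mathcal Z_\mu(f)}{\mathcal Z_\mu(1)}.
$$

**Lemma 1 (Stability).** There are $\gamma\in(0,1)$ and $\epsilon_0>0$, depending only on $(A,q)$, such that the following hold for every sequence $\mu$ of probability measures.

(a) If another sequence $\mu'$ of probability measures, of any length, has the same last $M$ terms, then $|\langle f\rangle_\mu-\langle f\rangle_{\mu'}|\le\gamma^M\mathrm{Lip}f$.

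(b) If complex measures $\mu_j'$ satisfy $\|\mu'_j-\mu_j\|\le\epsilon_0$ in variation norm, then
$$
\frac{\mathcal Z_{\mu'}(1)}{\mathcal Z_\mu(1)}=\prod_{j=1}^Nz_j,\qquad |z_j-1|\le\frac18,\qquad |\langle f\rangle_{\mu'}|\le\|f\|_L.
$$
If $\mu'$ depends analytically on a parameter, so do the $z_j$.

(c) If $G\ge0$ is an integrable function of $(V_t)_{t>M}$, where $M\ge0$, then
$$
c\,\mathrm EG\le \mathrm E[G\mid V_{\le0}]\le C\,\mathrm EG,\qquad |\mathrm E[G\mid V_{\le0}]-\mathrm EG|\le C\gamma^M\mathrm EG.
$$
Moreover, $\omega\mapsto\mathrm E[G\mid V_{\le0}=\omega]$ has $L$-norm at most $C\,\mathrm EG$.

*Proof.* Set $B_N=1$ and $B_{j-1}(\omega)=\int g(v\mid\omega)B_j(\omega v)\mu_j(dv)$. Let $r=|\omega\wedge\omega'|$. Summing the bounds in Assumption 1 gives $|\log B_j(\omega)-\log B_j(\omega')|\le A_1q^r$. Hence
$$
\tilde g_j(v\mid\omega)=g(v\mid\omega)B_j(\omega v)/B_{j-1}(\omega)
$$
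is a probability density with respect to $\mu_j$ that satisfies
$$
|\log\tilde g_j|\le C,\qquad |\log\tilde g_j(v\mid\omega)-\log\tilde g_j(v\mid\omega')|\le2A_1q^r.
$$
Define $K_jf(\omega)=\int\tilde g_j(v\mid\omega)f(\omega v)\mu_j(dv)$. Let $\pi_0$ be the probability measure proportional to $B_0\pi$, and put $\pi_j=\pi_{j-1}K_j$. Then $\langle f\rangle_\mu=\pi_Nf$.

The next symbols after $\omega$ and $\omega'$ can be coupled to agree with probability at least $e^{-2A_1q^r}$. Since $\mathfrak d\le1$, the expected distance after one step is at most
$$
1-\exp(-2A_1q^r-A_2q^{r+1})=1-\exp\big(-\tfrac{1+q}2A_2q^r\big)\le\gamma\,\mathfrak d(\omega,\omega'),
$$
where $\gamma=\sup_{0<y\le A_2}(1-e^{-(1+q)y/2})/(1-e^{-y})<1$. Thus $\mathrm{Lip}(K_jf)\le\gamma\,\mathrm{Lip}f$. The last $M$ kernels depend only on the last $M$ measures, and the oscillation of a function is at most its Lipschitz constant. This proves (a).

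For (b), define $K_j'$ using the same $\tilde g_j$ and the measure $\mu'_j$. The operator norm of $K'_j-K_j$ for $\|\cdot\|_L$ is at most $\epsilon:=C\epsilon_0$. Choose $\epsilon_0$ so that $\epsilon\le(1-\gamma)/8$. Define functionals and numbers by
$$
\nu_0=\pi_0,\qquad z_j=\nu_{j-1}K_j'1,\qquad \nu_j=\nu_{j-1}K_j'/z_j.
$$
We show by induction that $|(\nu_j-\pi_j)f|\le\mathrm{Lip}f$. The hypothesis at $j-1$ gives $|\nu_{j-1}f|\le\|f\|_L$, and hence $|z_j-1|\le\epsilon$. Since $\nu_j1=1$, it suffices to consider $f$ with $\mathrm{Lip}f\le1$ and $\sup|f|\le1$. For such $f$,
$$
|(\nu_j-\pi_j)f|\le\frac{|\nu_{j-1}(K_j'-K_j)f|+|1-z_j|\,|\nu_{j-1}K_jf|}{|z_j|}+|(\nu_{j-1}-\pi_{j-1})K_jf|\le\frac{4\epsilon}{1-\epsilon}+\gamma\le1.
$$
Part (b) follows because $\mathcal Z_{\mu'}(f)/\mathcal Z_\mu(1)=\pi_0K_1'\cdots K'_Nf=z_1\cdots z_N\,\nu_Nf$.

For (c), the laws of the entire future given $\omega$ and $\omega'$ differ by a factor of at most $e^{A_1q^r}$. This gives the two-sided bound and the Lipschitz bound. Applying the contraction estimate $M$ times with $\mu_j=\lambda$ gives the remaining bound. ∎

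The next lemma extracts independent coordinates from a window. It uses Kalikow's decomposition into random memory lengths [6, 14].

**Lemma 2 (Free sites).** On an extension of the probability space, there are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable set $\mathcal F\subset\{-d+1,\dots,0\}$ with these properties.

(a) The variables $V_t$ with $t\le2d$ and $t\notin\mathcal F$ are determined by $\mathcal G$. Given $\mathcal G$, the $Z_i$, $i\in\mathcal F$, are independent and uniform.

(b) We have $\mathrm E[|\mathcal F|\mid V]\ge cd$. For each set $J\subset\{-d+1,\dots,0\}$ with $|J|\ge e^{-A}d/4$,
$$
\mathrm P(|\mathcal F\cap J|<cd\mid V)\le Ce^{-cd}.
$$

Under $Q_\theta$, the same statements hold, with $Z_i$ having conditional law $\kappa_{\theta,x_i}$ for $i\in\mathcal F$.

*Proof.* Fix a past $\omega^\circ$. Let $\omega^{[r]}$ agree with $\omega$ in its last $r$ coordinates and with $\omega^\circ$ elsewhere. Put
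$$
g^{[r]}(v\mid\omega)=e^{-A_1q^r}g(v\mid\omega^{[r]})\quad(r\ge0),\qquad g^{[-1]}=e^{-A_1-A},\qquad g^{[-2]}=0.
$$
Assumption 1 gives $g^{[r]}\uparrow g$ and $g^{[r]}/g\ge\exp(-Cq^r)$ for $r\ge-1$. Given $V$, draw independent integers $\tau_t\ge-1$, for $-d<t\le2d$, with
$$
\mathrm P(\tau_t\le r\mid V)=g^{[r]}(V_t\mid V_{<t})/g(V_t\mid V_{<t}).
$$
Let $\mathcal F$ consist of the window sites $i$ such that $\tau_t<t-i$ for all $i\le t\le2d$. Let $\mathcal G$ be generated by the $\tau_t$ and by the $V_t$ with $t\le2d$, $t\notin\mathcal F$.

Given $V_{\le-d}$, the joint density of $(V_t,\tau_t)_{-d<t\le2d}$ is
$$
\prod_t\big(g^{[\tau_t]}-g^{[\tau_t-1]}\big)(v_t\mid v_{<t}).
$$
The factor at $t$ involves only $v_{t-\tau_t},\dots,v_t$, and it is constant if $\tau_t=-1$. No factor involves a site of $\mathcal F$. This proves (a).

Given $V$, we can dominate the $\tau_t$ by i.i.d. variables $\bar\tau_t$ with $\mathrm P(\bar\tau_t\le r)=\exp(-Cq^r)$ for $r\ge-1$. Put $a_0=\prod_{r\ge-1}\exp(-Cq^r)>0$. Each site belongs to $\mathcal F$ with conditional probability at least $a_0$.

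Call $i$ *$M$-free* if $\bar\tau_{i+r}<r$ for $0\le r<M$. These events have probability at least $a_0$ and are independent within each residue class modulo $M$. For fixed $M$, Hoeffding's inequality shows that at least $a_0|J|/2$ sites of $J$ are $M$-free, except with exponentially small probability.

The number of $M$-free sites outside $\mathcal F$ is at most $\sum_{-d<t\le2d}\bar\tau_t\mathbf 1\{\bar\tau_t\ge M\}$. Choose $M=M(A,q)$ so that this sum has mean at most $a_0e^{-A}d/32$. The summands are i.i.d. with exponential tails. The sum is therefore at most $a_0|J|/4$, except with exponentially small probability. This proves (b).

Finally, the tilt is a product of functions of single window coordinates. It leaves the law of $\tau$ given $V$ unchanged and turns the uniform laws into $\kappa_{\theta,x_i}$. ∎

We also need a one-site estimate. On $[0,1]^2$, we have $e^{-\theta(z-y)^2}\asymp e^{-u(z-y)^2}$, and the integral over $z$ is of order $u^{-1/2}$. At least one side of $y$ contains an interval of length $1/2$. A change of variables shows that, under $\kappa_{\theta,y}$, the density $f_{\theta,y}$ of $u(z-y)^2$ satisfies
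$$
c\,\mathbf 1\{0<s<1/4\}\le f_{\theta,y}(s)\le Cs^{-1/2}e^{-s},\qquad s>0,\tag{2}
$$
uniformly in $\theta\ge0$ and $y\in[0,1]$.

**Lemma 3 (Analytic estimates).** There is $\delta>0$ such that, for every $\theta\ge0$, the functions $\Lambda$ and $m$ extend analytically to $|\zeta-\theta|<2\delta u$. For $|\zeta-\theta|\le\delta u$ and $j=1,2,3$,
$$
|\Lambda^{(j)}(\zeta)|\le Cd/u^j,\qquad |m^{(j)}(\zeta)|\le C/u^j,\qquad \Lambda''(\theta)\ge cd/u^2.\tag{3}
$$
The function $D$ decreases to zero, $I$ is an increasing bijection of $[0,\infty)$ with $I(\theta)\le Cd\theta^2$, and (1) holds. Also,
$$
|m(\theta)-m(\theta')|+\frac{|D(\theta)-D(\theta')|}{d}\le C\sqrt{\frac{|I(\theta)-I(\theta')|}{d}}.\tag{4}
$$

*Proof.* At site $i$, take $\mu_i=\nu\otimes\kappa_{\theta,x_i}$ and $\mu_i'=e^{-(\zeta-\theta)(z-x_i)^2}\mu_i$. For small $\delta$ and $|\zeta-\theta|<2\delta u$, (2) gives
$$
\|\mu_i'-\mu_i\|\le\int(e^{2\delta s}-1)f_{\theta,x_i}(s)\,ds\le C\delta\le\epsilon_0.
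$$
Apply Lemma 1(b) with $f(\omega)=\mathrm E[Y\mid V_{\le0}=\omega]$. It gives $|\Lambda(\zeta)-\Lambda(\theta)|=|\sum_j\log z_j|\le d$ and $|m(\zeta)|\le C$. Cauchy's estimates give the upper bounds in (3). By Lemma 2 and the lower bound in (2),
$$
u^2\Lambda''(\theta)\ge \mathrm E_\theta\mathrm{Var}_\theta(uS\mid\mathcal G)\ge c\,\mathrm E_\theta|\mathcal F|\ge cd.
$$

The claims about monotonicity and the bound on $I$ follow from (3) and $I'=\theta\Lambda''$. In the variable $\ell=\log u$, we have $dI/d\ell\asymp d(1-e^{-\ell})$. Hence
$$
|I(\theta)-I(\theta')|\ge cd\min(|\ell-\ell'|^2,1).
$$
Both $m$ and $D/d$ take values in $[0,1]$ and are $C$-Lipschitz in $\ell$. This proves (4).

The density of $X_0$ lies between $e^{-Ad}$ and $e^{Ad}$, so $\Lambda(\theta)=-\frac d2\log u+O(d)$. By (3), $I(\theta)=\frac d2\log u+O(d)$. Together with $I(\theta)\asymp d\theta^2$ for bounded $\theta$, this proves (1). ∎

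**Lemma 4 (Uniform local limit theorem).** Let $T=u(S-D(\theta))$ and $\sigma^2=u^2\Lambda''(\theta)\asymp d$. Let $\psi$ be the density of $T$ under $Q_\theta$, and let $\tilde\psi$ be the density of the signed measure $\mathrm E_\theta[(Y-m(\theta));T\in\cdot\,]$. For large $d$ and almost every $y$,
$$
\Big|\psi(y)-\frac{e^{-y^2/(2\sigma^2)}}{\sigma\sqrt{2\pi}}\Big|\le\frac Cd,\qquad |\tilde\psi(y)|\le\frac Cd.
$$

*Proof.* Let $G$ be either $1$ or $Y-m(\theta)$, and write $\psi_G$ for the corresponding density. Then $G$ is $\mathcal G$-measurable and $|G|\le1$. Put $\chi_G(t)=\mathrm E_\theta[Ge^{-\mathrm itT}]$. By (3), there is a fixed $\delta'>0$ such that, for $|t|\le\delta'$,
$$
\chi_1(t)=\exp\{\Lambda(\theta+\mathrm itu)-\Lambda(\theta)-\mathrm itu\Lambda'(\theta)\}=\exp\{-\sigma^2t^2/2+O(d|t|^3)\},
$$
with the error in the exponent at most $\sigma^2t^2/4$. On this interval,
$$
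\begin{aligned}
|\chi_1(t)-e^{-\sigma^2t^2/2}|&\le Cd|t|^3e^{-cdt^2},\\
|\chi_{Y-m(\theta)}(t)|=|m(\theta+\mathrm itu)-m(\theta)|\,|\chi_1(t)|&\le C|t|e^{-cdt^2}.
\end{aligned}\tag{5}
$$

For larger $|t|$, use the event $\mathcal E=\{|\mathcal F|\ge cd\}$ from Lemma 2. Conditioning on $\mathcal G$ gives
$$
|\mathrm E_\theta[G\mathbf 1_{\mathcal E}e^{-\mathrm itT}]|\le \mathrm E_\theta\Big[\mathbf 1_{\mathcal E}\prod_{i\in\mathcal F}|\hat f_{\theta,x_i}(t)|\Big].
$$
The lower bound in (2) gives $|\hat f_{\theta,x_i}(t)|\le1-c$ for $|t|\ge\delta'$. The upper bound in (2) controls the $L^{3/2}$ norm of $f_{\theta,x_i}$, so $\|\hat f_{\theta,x_i}\|_3\le C$ by the Hausdorff–Young inequality. Apply Hölder's inequality to three factors and the bound $1-c$ to the others. The integral of the last display over $|t|\ge\delta'$ is then at most $Ce^{-cd}$.

Since $Q_\theta(\mathcal E^c)\le Ce^{-cd}$, Fourier inversion shows that the contribution of $\mathcal E$ to $\psi_G(y)$ is
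$$
\frac1{2\pi}\int_{-\delta'}^{\delta'}e^{\mathrm ity}\chi_G(t)\,dt+O(e^{-cd}).\tag{6}
$$
The bound in Lemma 2(b) is conditional on $V$, and $T$ is a function of $V$. The contribution of $\mathcal E^c$ is therefore at most $Ce^{-cd}\psi(y)$ in absolute value. Taking $G=1$ shows that $\psi\le C$ for large $d$. Thus (6) also represents $\psi_G$ itself. Both right-hand sides in (5) have integral $O(1/d)$, which proves the lemma. ∎

### A.1 Proof of Theorem 1

Since $X_0$ has a positive density, $F$ is continuous and strictly increasing on the range of $S$, and $U$ is uniform. For $0<s\le D(0)$, let $\theta[s]$ solve $D(\theta)=s$. With $\theta=\theta[s]$, changing measure gives
$$
F(s+y)=e^{-I(\theta)}\int_{-\infty}^{uy}e^{\theta w/u}\psi(w)\,dw,\qquad y\in\mathbb R.\tag{7}
$$
Take $y=0$ and use Lemma 4 on $[-1,0]$. We obtain
$$
cd^{-1/2}e^{-I(\theta[s])}\le F(s)\le e^{-I(\theta[s])}.\tag{8}
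$$
Lemma 4 at $\theta=0$, integrated over $[-\sigma,0]$, also gives $p_*:=F(D(0))\ge c$.

The densities in Lemma 4 are obtained from those of $\mathrm P(S\in\cdot)$ and $\mathrm E[Y;S\in\cdot\,]$ by linear combinations, continuous multipliers and an affine change of variable. The bounds of that lemma therefore hold at every common Lebesgue point of the latter two densities. This set does not depend on $\theta$. For almost every $s\le D(0)$, we may thus take $\theta=\theta[s]$ and conclude that
$$
\mathrm E[Y\mid S=s]-m(\theta[s])=\tilde\psi(0)/\psi(0)=O(d^{-1/2}).
$$

Write $M(p)=m(\theta_x(\log(1/p)))$. By (8), $I(\theta[s])=\log(1/F(s))+O(\log d)$. Hence (4) gives, for almost every $w\le p_*$ and every $p\in(0,1]$,
$$
|\mathrm E[Y\mid U=w]-M(p)|\le C\varepsilon_d+C\sqrt{|\log(p/w)|/d}.\tag{9}
$$
For $p\le p_*$, averaging over $w\in(0,p)$ yields
$$
|\mathrm E[Y\mid U\le p]-M(p)|\le C\varepsilon_d.\tag{10}
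$$

For $p>p_*$, use $\theta=0$. By (3) and Chernoff's bound, $\mathrm P(|T|>a)\le2/d$ for $a=C\sqrt{d\log d}$. Lemma 4 then gives
$$
|\mathrm E[(Y-m(0));U\le p]|\le\int|\tilde\psi|\le Ca/d+2/d\le C\varepsilon_d.
$$
Since $p\ge c$, (4) gives $|M(p)-m(0)|\le Cd^{-1/2}$. Thus (10) holds in this case too. Its constant does not depend on $\varphi$, so taking the supremum over indicators proves the theorem. ∎

### A.2 Proof of Theorem 2

Define $\Gamma(p)=\sum_{j=1}^{2d}\mathrm P(U_j\le p\mid U_0\le p)$, so that $\Gamma(p)\le2d$.

**Lemma 5 (No clustering).** We have $\mathrm P(X_0\text{ is not regular})\le Ce^{-cd}$. There is $c_1>0$ such that, for regular $x$ and all $p\in(0,1]$,
$$
\Gamma(p)\le Cd^2(p^{c_1}+e^{-cd}).
$$

*Proof.* Given $V_{<i}$, the site $i$ belongs to $J_j(X_0)$ with probability at least $e^{-A}/2$. Azuma's inequality and a union bound over $j$ prove the first claim.

The second claim is trivial for $p>p_*$. Otherwise, put $s=F^{-1}(p)$ and $\theta=\theta[s]$, and fix $j\le2d$. Let $a_i$ be the Hellinger affinity $\int\sqrt{d\kappa_{\theta,x_i}\,d\kappa'}$. Here $\kappa'=\kappa_{\theta,x_{i-j}}$ if $i-j>-d$, and $\kappa'$ is uniform otherwise. We claim that
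$$
a_i\le1-c\min(\theta^2,1),\qquad i\in J_j(x).\tag{11}
$$

As $\theta\to\infty$, the interval $|z-x_i|\le\theta^{-1/4}$ has $\kappa_{\theta,x_i}$-mass tending to one and $\kappa'$-mass tending to zero, uniformly. So $a_i\le1/2$ for $\theta$ above an absolute constant $\theta_0$.

For $\theta\le\theta_0$, the likelihood ratio is proportional to $e^{-\theta f}$, where $f(z)$ is $(z-x_i)^2-(z-x_{i-j})^2$ or $(z-x_i)^2$. In both cases $|f|\le1$ and $\mathrm{Var}_{\rm Leb}f\ge1/180$. The density of $\kappa'$ is at least $e^{-\theta_0}$. Therefore
$$
1-a_i^2=\frac{\mathrm{Var}_{\kappa'}(e^{-\theta f/2})}{\mathrm E_{\kappa'}e^{-\theta f}}\ge c\theta^2,
$$
which proves (11).

By Lemma 2(a),
$$
\mathrm E[e^{-\theta(S_0+S_j)/2}\mid\mathcal G]=\Big(\prod_{i\in\mathcal F}a_i\Big)\big(\mathrm E[e^{-\theta S_0}\mid\mathcal G]\ \mathrm E[e^{-\theta S_j}\mid\mathcal G]\big)^{1/2}.
$$
On the event $|\mathcal F\cap J_j(x)|\ge cd$, use (11). By Lemma 2(b), the complementary event contributes at most $Ce^{-cd}\,\mathrm Ee^{-\theta(S_0+S_j)/2}$. Applying Cauchy–Schwarz and stationarity to both parts gives
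$$
\mathrm Ee^{-\theta(S_0+S_j)/2}\le Ce^{\Lambda(\theta)}e^{-cd\min(\theta^2,1)}.
$$
Markov's inequality and $d\theta^2\ge cI(\theta)$ now give, for some $c_1\in(0,1]$,
$$
\mathrm P(S_0\le s,S_j\le s)\le Ce^{-I(\theta)}\big(e^{-c_1I(\theta)}+e^{-cd}\big).
$$
By (8), $e^{-I(\theta)}\le C\sqrt d\,p$. Divide by $p$ and sum over $j$. ∎

Fix an integer $K\ge\max(8,6/c_1)$. Put
$$
N_p=\sum_{t\in\mathcal T}\mathbf 1\{U_t\le p\},\qquad N'_p=\sum_{t\in\mathcal T}Y_t\mathbf 1\{U_t\le p\}.
$$
At lags $j>2d$, Lemma 1(c) bounds the covariance of two summands by $C\gamma^{j-2d}p^2$. Hence
$$
\mathrm{Var}N_p+\mathrm{Var}N_p'\le Cnp\,(1+\Gamma(p)).\tag{12}
$$

For (i), take $p=k/n$. The set of $k$ nearest windows and the set $\{t:U_t\le p\}$ are nested, so $|k\hat m_{n,k}(x)-N_p'|\le|N_p-k|$. Also, $\mathrm EN_p=k$ and $\mathrm EN'_p=k\,\mathrm E[Y\mid U\le p]$. By (10) and (12),
$$
\mathrm E|\hat m_{n,k}(x)-M(p)|^2\le C\varepsilon_d^2+C(1+\Gamma(p))/k.
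$$
The bound $\Gamma\le2d$ proves the claim for arbitrary $x$. Now let $x$ be regular and $n\ge d^K$. If $k\ge\sqrt n$, then $\Gamma(p)/k\le2/d$. If $k<\sqrt n$, Lemma 5 gives $\Gamma(p)\le C/d$. This proves (i).

For (ii), let $U_{(k)}=F(R_{n,k}(x)^2)$ and $p'=\min(d^2k/n,3/4)$. Markov's inequality gives $\mathrm P(U_{(k)}\le k/(nd))\le1/d$. Since $np'\ge\max(3k/2,3d^2/4)$, Chebyshev's inequality and (12) give $\mathrm P(U_{(k)}>p')\le C/d$.

For $w\le3/4$, we have
$$
F^{-1}(w)=D(\theta_x(\log(1/w)))+O(d\varepsilon_d).
$$
For $w\le p_*$, this follows from (8) and (4). For $p_*<w\le3/4$, it follows from $\mathrm{Var}S\le Cd$ and (4). Outside the two exceptional events, $\log(1/U_{(k)})=\log(n/k)+O(\log d)$. One more application of (4) proves (ii). ∎

### A.3 Proof of Theorem 3

We use the blocking method of extreme value theory [18]. Put $p=a/n$. Split $\mathcal T$ into groups of $l=\lfloor\sqrt n\rfloor$ consecutive windows, separated by $\lceil n^{1/4}\rceil$ discarded windows. Discard any incomplete final group. Only $O(n^{3/4})$ windows are discarded, so their expected number of points with $U_t\le p$ is $o(1)$.

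Since $n^{1/4}\ge d^2$, different groups depend on time intervals at least $n^{1/4}/2$ apart. By Lemma 1(c), their joint law is within $C\sqrt n\,\gamma^{n^{1/4}/2}=o(1)$ of the product of their laws.

Let $N$ count the points of one group. The intensity measure of that group is
$$
\mu=l\,\mathrm P((nU,W)\in\cdot\,,\ U\le p),
$$
and $\mathrm EN(N-1)\le2lp\,\Gamma(p)+Cl^2p^2$. The restriction of its law to one-point configurations is dominated by $\mu$. The missing mass is $\mathrm E[N;N\ge2]\le\mathrm EN(N-1)$. The same statement holds for a Poisson process of intensity $\mu$, whose second factorial moment is $l^2p^2$. The two laws are therefore within $C(lp\,\Gamma(p)+l^2p^2)$ in total variation.

Summing over groups gives $C(a\Gamma(p)+a^2n^{-1/2})$, which is $o(1)$ by Lemma 5. The full point process is thus within $o(1)$ of the Poisson process with intensity
$$
dw\ \mathrm P(W\in\cdot\mid U=w/n),\qquad 0<w\le a.
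$$
Apply (9), with $p=1/n$, to the indicators of a countable generating algebra. It shows that this intensity differs from $dw\,\Pi_{\theta,x}$ in variation norm by at most
$$
C\int_0^a\big(\varepsilon_d+\sqrt{|\log w|/d}\big)\,dw=o(1).
$$
The two Poisson processes can then be coupled to agree with probability $1-o(1)$. This proves the first claim. Letting $a\to\infty$ proves the second. ∎

### A.4 Proofs of Proposition 1 and Theorem 4

For $\theta\in[0,\infty]$, write $m^{(d)}(\theta)=\langle f\rangle_\mu$, where $\mu_i=\nu\otimes\kappa_{\theta,x_i}$ and $f=\mathrm E[Y\mid V_{\le0}]$. For finite $\theta$, this is $m_x(\theta)$. Lemma 1(a) gives
$$
|m^{(d)}(\theta)-m^{(d')}(\theta)|\le C\gamma^{\min(d,d')},
$$
uniformly in $\theta$ and in the infinite query. Hence a uniform limit $\bar m$ exists.

By Bayes' formula, $m^{(d)}(\infty)=\mathrm E[Y\mid X_0=x]$. Martingale convergence gives $\bar m(\infty)=\eta$. For fixed $d$ and $0<\theta<\infty$, the value $m^{(d)}(\theta)$ is a ratio of Gaussian convolutions of bounded integrable functions. By Lebesgue differentiation, it tends to $m^{(d)}(\infty)$ for almost every $x$. Thus $\bar m$ is almost surely continuous on $[0,\infty]$. The same argument for $Y^2$ completes the proof of Proposition 1(i).

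By the two-sided bound in Lemma 1(c), the value of $\Lambda(\theta)$ for a concatenation of two queries is within $C$ of the sum of their values. The process is ergodic by the same lemma. Kingman's subadditive ergodic theorem, applied to $\Lambda+C$, gives a deterministic almost sure limit of $\Lambda_{X_0}(\theta)/d$ for each rational $\theta$.

The derivative bounds (3) and the Arzelà–Ascoli theorem upgrade this to $C^2$ convergence on compact sets. They also show that $\bar\Lambda''$ is Lipschitz and that $\bar\Lambda''(\theta)\asymp(1+\theta)^{-2}$. Since $\bar I'=\theta\bar\Lambda''$, Proposition 1(ii) follows.

By monotonicity, $\theta_{X^*}(L)\to\theta(\rho)$ almost surely whenever $L/d\to\rho$. The corresponding posterior mean and variance therefore converge to $\bar m(\theta(\rho))$ and $\bar v(\theta(\rho))$. The query is regular with probability tending to one.

If $k\to\infty$, the risk formula follows from Theorem 2(i). If $k$ is eventually constant, Theorem 3 lets us replace the neighbors' responses by posterior draws that are independent given the test trajectory. Their average has mean $m_{X^*}$ and variance $v_{X^*}/k$, evaluated at $\theta_{X^*}(\log n)$. Bounded convergence gives the formula.

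The radius statement follows from Theorem 2(ii) and Proposition 1(ii). For $\rho=\infty$, use $D(\theta)/d\le C/(1+\theta)$. ∎

### A.5 Proof of Theorem 5

Let $\eta^*=\operatorname{ess\,sup}\eta$ and $\Delta=\eta^*-\mathrm EY>0$. By Lemma 1(c), there is $M$ such that $|\mathrm E[Y\mid V_{\le-M}]-\mathrm EY|\le\Delta/2$. For $d>M$, put
$$
G=\exp\Big(-\theta\sum_{-d<i\le-M}(Z_i-x_i)^2\Big),\qquad\text{so that}\qquad e^{-\theta M}G\le e^{-\theta S}\le G.
$$
Both $G$ and $S$ are functions of $Z_{\le0}$, and $\eta^*-\eta\ge0$. Hence
$$
\mathrm E[(\eta^*-Y)e^{-\theta S}]=\mathrm E[(\eta^*-\eta)e^{-\theta S}]\ge e^{-\theta M}\mathrm E[(\eta^*-Y)G]\ge\tfrac\Delta2e^{-\theta M}\,\mathrm Ee^{-\theta S}.
$$
It follows that $\bar m(\theta)\le\eta^*-\Delta e^{-\theta M}/2$ for every query. The Bayes forecast exceeds this level with positive probability. Therefore
$$
\mathcal R(\theta)-\mathcal R^*=\mathrm E(\eta-\bar m(\theta))^2>0.
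$$

Since $\eta$ is not constant, $\varphi$ is not $\lambda^{\otimes h}$-almost everywhere constant. The conditional density of $W$ given the past is at least $e^{-Ah}$, so $\mathcal V(\infty)=\mathcal R^*>0$. The limit in Theorem 4 thus equals $\mathcal R^*$ exactly when $\rho=k_\infty=\infty$. Passing to subsequences proves (i).

For (ii), (3) gives, uniformly in $d$ and $x$,
$$
m_x(\theta)=\mathrm EY-\theta\,\mathrm{Cov}(Y,S)+O(\theta^2),\qquad |m_x(\theta)-\mathrm EY|\le C\theta.
$$
Up to a term that does not depend on $x$, the quantity $-\mathrm{Cov}(Y,S)$ equals $2\sum_ix_i\,\mathrm{Cov}(Y,Z_i)$. Substitute $x=X_0$, expand the square and let $d\to\infty$. This gives
$$
\mathcal R(\theta)=\mathrm{Var}Y-4\theta\sum_{i\le0}\mathrm{Cov}(Y,Z_i)^2+O(\theta^2).
$$

With $\tilde x_i=x_i-\mathrm EZ_0$, we have $\Lambda_x''(0)=\mathrm{Var}(\sum_i\tilde Z_i^2-2\sum_i\tilde x_i\tilde Z_i)$. Averaging over $x=X^*$ removes the cross term and leaves
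$$
\mathrm E\Lambda_{X^*}''(0)=\sum_{i,j}\big[\mathrm{Cov}(\tilde Z_i^2,\tilde Z_j^2)+4\,\mathrm{Cov}(Z_i,Z_j)^2\big].
$$
The covariances decay exponentially. Dividing by $d$ and using bounded convergence gives $\Sigma=\bar\Lambda''(0)>0$. Hence $\bar I(\theta)=\Sigma\theta^2/2+O(\theta^3)$ and $\theta(\rho)=\sqrt{2\rho/\Sigma}+O(\rho)$. This proves (ii). ∎

### A.6 Proof of Theorem 6

Condition on a test trajectory for which Proposition 1 holds and $X^*$ is regular for all large $d$. By Lemma 5 and the Borel–Cantelli lemma, almost every trajectory has these properties. Constants may now depend on $\beta$ and $\rho$.

*The case $\beta<\theta_c$.* Put $L_t=e^{-\beta S_t-\Lambda(\beta)}$, so that $\mathrm EL_t=1$ and $\mathrm E[L_tY_t]=m(\beta)$. Choose $\epsilon>0$ with $\bar I(\beta)+\epsilon<\rho$, and let $B=e^{I(\beta)+\epsilon d}$. Under $Q_\beta$, the variable $\log L_0$ has mean $I(\beta)$ and variance $O(d)$. Hence
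$$
\mathrm E[L_0;L_0>B]=Q_\beta(L_0>B)\to0.
$$
The truncated variables $L_t\mathbf 1\{L_t\le B\}$ have second moment at most $B$. Use Cauchy–Schwarz at lags up to $2d$ and Lemma 1(c) at larger lags. Their average, with or without the factor $Y_t$, has variance at most $CdB/n\to0$. Thus $\tilde m_{n,\beta}\to\bar m(\beta)$ in probability, and the risk converges by boundedness.

*The case $\beta>\theta_c$.* Let $s_n=F^{-1}(1/n)$ and $\theta_n=\theta[s_n]$. By (8), $\theta_n\to\theta_c$. Lemma 4 shows that $\sigma\sqrt{2\pi}\,\psi$ is uniformly bounded and tends to one uniformly on compact sets, outside a null set. Dividing (7) by its value at $y=0$ gives
$$
nF(s_n+y)\to e^{\theta_cy}\ \text{ locally uniformly},\qquad nF(s_n+y)\le Ce^{\theta_ny}\ \text{ for all }y.
$$
For fixed $a>1$, the first relation implies
$$
e^{-\beta(S_t-s_n)}=(1+o(1))(nU_t)^{-\beta/\theta_c}
$$
uniformly over windows with $1/a\le nU_t\le a$. A window with $nU_t<1/a$ exists with probability at most $1/a$. The second relation and integration by parts give
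$$
\mathrm E\sum_{t\in\mathcal T}e^{-\beta(S_t-s_n)}\mathbf 1\{S_t>s_n+y\}\le Ce^{-(\beta-\theta_n)y}.
$$

Apply Theorem 3 and then let $a\to\infty$. The forecast converges in law to
$$
\sum_iw_iY_i',\qquad w_i=\frac{G_i^{-\beta/\theta_c}}{\sum_jG_j^{-\beta/\theta_c}}.
$$
Here $(G_i)$ is a unit-rate Poisson process on $(0,\infty)$. The $Y_i'$ are i.i.d. and independent of it, with mean $\bar m(\theta_c)$ and variance $\bar v(\theta_c)$. Their law exists as a total variation limit because the bounds in Lemma 1(a) and (3) are uniform in $\varphi$.

The weights have the Poisson–Dirichlet distribution $\mathrm{PD}(\alpha,0)$ with $\alpha=\theta_c/\beta$, for which $\mathrm E\sum_iw_i^2=1-\alpha$ [21]. The limiting forecast therefore has mean $\bar m(\theta_c)$ and variance $(1-\theta_c/\beta)\bar v(\theta_c)$. Bounded convergence completes the proof. ∎

### A.7 Proof of Proposition 2

Let $x=X^*$ be the nonseasonal part of the query. The windows of the correct phase form a database of stride $b_0$ in which the seasonal term cancels from all distances. By Theorem 2(ii), with probability tending to one, $k$ of them have squared distance at most $D_x(0)+o(d)$.

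For any other phase, let $(e_i)$ be the vector of seasonal differences. There are $b_0-1$ such vectors. For some $\Delta>0$ and all large $d$, each satisfies $\sum_ie_i^2\ge\Delta d$. Given $x$, the squared distance $\sum_i(Z_{t+i}+e_i-x_i)^2$ has mean
$$
D_x(0)+\sum_ie_i^2+2\sum_ie_i(\mathrm EZ_0-x_i).
$$
The last term is $o(d)$ in probability by Lemma 1(c).

Apply Lemma 1(b) with $\mu_i=\lambda$ and $\mu_i'=e^{-\zeta(z+e_i-x_i)^2}\lambda$. The log-Laplace transform of this squared distance is analytic and $O(d)$ on a fixed disc around zero. By Chernoff's bound, a deviation of $\Delta d/2$ from the mean has probability at most $2e^{-2\rho_0d}$, for some $\rho_0>0$. A union bound over $n\le e^{\rho_0d}$ windows excludes all incorrect phases.

On the resulting event, the seasonal term also cancels from the forecast error, so Theorem 4 applies. Finally, Lemma 1(c) gives $|\mathrm E[Z_h\mid V_{\le0}]-\mathrm EZ_h|\le C\gamma^{h-1}$. Both $\eta$ and $\bar m(\theta)$ are therefore within $C\gamma^{h-1}$ of $\mathrm EZ_h$. This gives $\mathcal R(\theta)-\mathcal R^*\le Ce^{-ch}$. ∎

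### A.8 Time reversal

Fix a past $\omega^\circ$ and future symbols $v_1,v_2,\dots$, and put
$$
B_r(\omega)=\prod_{t=1}^r\frac{g(v_t\mid\omega v_1\cdots v_{t-1})}{g(v_t\mid\omega^\circ v_1\cdots v_{t-1})}.
$$
By stationarity, the density of $V_0$ given $(V_1,\dots,V_r)=(v_1,\dots,v_r)$ is
$$
\check g_r(v_0)=\frac{\int g(v_0\mid\omega)B_r(\omega v_0)\,\pi(d\omega)}{\int B_r(\omega)\,\pi(d\omega)}.
$$
The logarithm of the $t$th factor of $B_r$ has absolute value at most $Aq^{t-1}$. Hence $|\log\check g_r|\le A+2A_1$ and $|\log\check g_{r+1}-\log\check g_r|\le2Aq^r$. The uniform limit of $\check g_r$ is the conditional density of $V_0$ given the entire future. Since $\check g_r$ depends only on the first $r$ future symbols, this limit satisfies Assumption 1 with the same $q$ and a larger $A$. ∎
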